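# Rich Component Analysis from a Single View

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rich Component Analysis learns a latent component $S$ from perturbed samples $U=S+W$ without modeling the perturbation $W$. It relies on a second, paired view in which $W$ reappears linearly. We show that this view can be dropped if the learner may return a short list. Let $W$ be independent of $S$, with $\sigma$-sub-Gaussian coordinates, and otherwise arbitrary. For every regular parametric model with bounded support, $(1/\epsilon)^{O(\sigma^2)}$ samples of $U$ yield $\mathrm{poly}(\sigma)$ parameters, one of which is within $\epsilon$ of the truth. The exponent $\sigma^2$ is optimal for every analytic model. For each fixed $W$, the error is $O(n^{-1/2})$ at almost every parameter. For binary components in dimension $d$ we give an algorithm that needs no parametric model. From $O(\log d)$ samples and in time $\tilde O(d^t)$, it returns $O(\sigma^2)$ candidates for the conditional laws of one coordinate given any $t$ others. We apply these results to Ising models and to contrastive learning with an unknown nonlinear second view.

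## 1 Introduction

A measurement often combines a signal that we can model with a perturbation that we cannot. Molecular markers, for instance, are shifted by laboratory effects that are large, non-Gaussian and correlated across markers. Ge and Zou [12] introduced Rich Component Analysis (RCA) to fit a model of the signal while leaving the perturbation unspecified.

Their basic setting has two views,
$$U=S+W,\qquad V=AW+W',$$
where $S,W,W'$ are independent and $A$ is an unknown matrix. Cross-cumulants of $U$ and $V$ reveal the cumulants of $W$, which can then be subtracted. This requires a paired control that carries all of $W$, a linear link, and a rank condition on the fourth cumulant of $W$. Without $V$ the task looks hopeless, since $W$ can alter every cumulant of $U$.

Some information does survive. Suppose $S\in\{\pm1\}^d$ and $\mathbb E S_1=0$. Since $e^{i\pi S_1/2}=iS_1$, we have
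$$\mathbb E[S_1S_j]=\frac{\mathbb E[U_je^{i\pi U_1/2}]}{\mathbb E[U_1e^{i\pi U_1/2}]}$$
for every integrable $W$ for which the denominator is nonzero. The formula works because $\pi/2$ is a zero of the characteristic function of $S_1$, and adding $W$ cannot remove a zero.

In this paper we prove that *complex zeros suffice to learn every regular bounded model*. The class includes exponential families, logistic regression, and models defined by smooth generators. A list of answers is unavoidable, because $W$ may contain an independent draw from another member of the model. We bound the length of the list independently of the accuracy, and show that the sample complexity is $(1/\epsilon)^{\Theta(\sigma^2)}$. We also give a polynomial-time algorithm for high-dimensional binary components.

**Outline.** The method has two stages: test which candidate transforms divide the transform of the data, then thin the survivors to a short list. Section 2 collects the analytic background. Section 3 states the upper and lower bounds and discusses related models. Section 4 gives applications. Proofs are in the appendix. The paper is theoretical, and several of its constants come from compactness and are not explicit.

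## 2 Preliminaries

The Laplace transform of a random vector $X\in\mathbb R^d$ is $\Phi_X(\lambda)=\mathbb E e^{\langle\lambda,X\rangle}$, where $\lambda\in\mathbb C^d$ and $\langle\lambda,X\rangle=\sum_j\lambda_jX_j$. The cumulant tensors $\kappa_t(X)$ are the derivatives of $\log\Phi_X$ at $0$. Throughout, $S$ and $W$ are independent, so $\Phi_U=\Phi_S\Phi_W$.

We call $W$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp(W_j^2/\sigma^2)\le2$ for each coordinate $j$. The bound $\sigma\ge1$ is known to the learner. The dependence between coordinates is unrestricted. By convexity,
$$\mathbb E\exp\Big(\sum_j|\lambda_j||W_j|\Big)\le 2\exp(\sigma^2\|\lambda\|_1^2/4).\tag{1}$$

A function of such limited growth can be small in only a few places. We use the following form of the classical minimum modulus estimate.

**Lemma 2.1.** *Let $F$ be entire, with $|F(0)|\ge1$ and $|F|\le e^N$ on $|z|\le6T$, where $N$ is a positive integer. There are points $z_1,\dots,z_N$ such that*
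$$|F(z)|\ge\prod_{j=1}^N\frac{|z-z_j|}{23T}\qquad(|z|\le T).$$
*In particular, any such $z$ with $|F(z)|\le\eta$ is within $23T\eta^{1/N}$ of some $z_j$.*

## 3 Single-view Rich Component Analysis

We first treat parametric models, and then high-dimensional components with no parametric form.

### 3.1 Parametric components

**Definition 3.1.** A *smooth model* is a family of laws $P_\theta$ on $\mathbb R^d$, indexed by a closed box $\Theta\subset\mathbb R^p$, of the form
$$S=G_\theta(Z),\qquad Z\sim e^{f_\theta}\,d\mu .$$
Here $\mu$ is a fixed probability measure, and $\theta\mapsto(G_\theta,f_\theta)$ is a $C^1$ map from a neighborhood of $\Theta$ into $L^\infty(\mu)$. The model is *analytic* if this map is real-analytic. It is *regular* if, for every $\theta\in\Theta$ and every direction $u\ne0$, some cumulant of order $t\ge2$ has $\partial_u\kappa_t(P_\theta)\ne0$.

Regularity says that no change of parameter acts, to first order, as a mere translation. It concerns clean data only.

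**Finding informative zeros.** Write $a_\theta$ for the Laplace transform of $P_\theta$. Our first result says that a bounded set of zeros detects every change of parameter.

**Lemma 3.1.** *For every regular model there are vectors $v_1,\dots,v_K\in\mathbb R^d$ with $\|v_k\|_1=1$, and a radius $T$, with the following property. For all $\theta\in\Theta$ and $u\neq0$, one of the functions*
$$z\mapsto \partial_ua_\theta(zv_k)/a_\theta(zv_k)$$
*has a pole in $|z|<T$.*

A pole means that a zero moves. If no zero moved, the ratio would be entire. Positivity of $P_\theta$ limits its growth on the real axis, and a theorem of Krein then forces it to be linear, which corresponds to a translation.

**Testing divisibility.** We call the $v_k$ *probes*, and write $F_k(z)=F(zv_k)$ for a function $F$ on $\mathbb C^d$. Let $\hat\Phi$ be the empirical Laplace transform of $n$ samples of $U$. Let $\|\cdot\|_\circ$ be the $L^2$ norm for the uniform probability measure on $|z|=3T$. The algorithm fits the perturbation by an unconstrained polynomial.

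> **Algorithm 1: FindDivisors**
>
> 1. Set $\delta=e^{C_0\sigma^2}(\gamma n)^{-1/2}$ and $L=\lceil C_0\sigma^{C_0}\rceil$, where $\gamma$ is the failure probability and $C_0$ depends only on the model.
> 2. For each $\theta'$ in a grid of mesh $n^{-1/2}$ in $\Theta$, compute by least squares
> $$R(\theta')^2=\sum_{k=1}^K\ \min_{\deg h\le\log_2n}\|\hat\Phi_k-a_{\theta',k}h\|_\circ^2 .$$
> Keep $\theta'$ if $R(\theta')\le2\delta$.
> 3. Output up to $L$ kept points, each time choosing the one farthest from those already chosen.

**Theorem 3.2.** *Fix a regular model. There are constants $C_0,C,c>0$, depending only on the model, such that the following hold for every $\sigma$-sub-Gaussian $W$.*

*(a) For every $\theta\in\Theta$, with probability at least $1-\gamma$, Algorithm 1 outputs a point within $C(\gamma n)^{-c/\sigma^2}$ of $\theta$.*

*(b) For every $\theta$ outside a Lebesgue-null set depending on the law of $W$, this point is within $C'(\gamma n)^{-1/2}$ of $\theta$. The constant $C'$ may depend on $\theta$, $\sigma$ and the law of $W$.*

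The transform of $U$ has $O(\sigma^2)$ zeros in each probe disc. A surviving candidate must place its own zeros near these, and there are only polynomially many ways to do so. The slow rate in (a) arises when zeros of $\Phi_W$ collide with zeros of $a_\theta$. An adversary can arrange such collisions in any analytic model.

**Theorem 3.3.** *Fix an analytic model. There are $c,\sigma_0>0$ such that the following holds for $\sigma\ge\sigma_0$. Suppose an algorithm takes $n\geq1$ samples and outputs at most $L$ parameters. Suppose that, for every $\theta$ and every $\sigma$-sub-Gaussian $W$, one of them is within $\epsilon$ of $\theta$ with probability at least $3/4$. Then*
$$n\ge\big(c/(L\epsilon)\big)^{c\sigma^2}.$$
*If also $\epsilon\le c/\sigma^2$, then $L\ge c\sigma^2$.*

Thus every regular analytic model has sample complexity $(1/\epsilon)^{\Theta(\sigma^2)}$ as $\epsilon\to0$.

Neither tail assumption can simply be dropped. A Gaussian $S$ can trade variance with a Gaussian $W$. Exponential tails for $W$ are also insufficient. The geometric law $\Pr[U=k]=2^{-k-1}$ is the law of a Bernoulli$(\theta)$ variable plus an independent nonnegative $W$ for *every* $\theta\le1/3$, because $1/((2-x)(1-\theta+\theta x))$ has nonnegative Taylor coefficients.

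### 3.2 High-dimensional components

A grid search is not feasible when the number of parameters grows. For binary components we avoid both the search and the parametric model.

**Definition 3.2.** A law on a binary cube is *$\beta$-unbiased*, for $0<\beta\le1/2$, if every assignment to every set of $k$ coordinates has probability at least $\beta^k$.

Markov random fields with bounded degree and bounded interactions have this property at every fixed temperature. Single out any coordinate, say the first, as the *anchor*. A *table* specifies a law $Q^J$ on the coordinates $\{1\}\cup J$ for each $J\subseteq\{2,\dots,d\}$ with $|J|\le t$.

**Theorem 3.4.** *Let $S\in\{0,1\}^d$ have any $\beta$-unbiased law $P$, and let $W$ be $\sigma$-sub-Gaussian. Put $N=\lceil C_*\sigma^2\log^2(1/\beta)\rceil$, where $C_*$ is an absolute constant. Given*
$$n=C\epsilon^{-4N-2}\log\big(d/(\epsilon\gamma)\big)$$
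*samples of $U$, Algorithm 2 (Appendix B.2) runs in time $d^t\,\mathrm{poly}(n)$ and outputs at most $N$ tables. With probability at least $1-\gamma$, one of them satisfies the following for all $J$ at once.*

*(a) For every $s$,* $\ |Q^J(S_1=1\mid S_J=s)-P(S_1=1\mid S_J=s)|\le\epsilon$.

*(b) If $0<\alpha\le1/4$ and $|\mathrm{Cov}(S_1,S_j)|\ge\alpha$ for all $j\in J$, then $Q^J$ is within $\epsilon\alpha^{-C}$ of the law of $(S_1,S_J)$ in $\ell_1$.*

*The constant $C$ and the polynomial depend only on $t,\beta,\sigma$. Suppose in addition that*
$$|\mathbb E e^{(x+i\pi)W_1}|\ge\omega>0\qquad\text{for all real }|x|\le\log(2/\beta).\tag{2}$$
*Then a single table with these properties can be computed from $C_\omega\epsilon^{-2}\log(d/(\epsilon\gamma))$ samples.*

If the anchor is correlated with all other coordinates, part (b) gives every cumulant of $S$ up to order $t$. This is the output of the cumulant extraction step of [12], obtained up to a list from one view. The running time stays polynomial when the correlations are inverse-polynomial in $d$.

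Some dependence is needed for (b). If $S$ and $W$ have independent Bernoulli$(1/3)$ and Bernoulli$(2/3)$ coordinates, exchanging any subset of coordinates gives $2^d$ indistinguishable instances. For fixed $\beta\le1/3$, Theorem 3.3 applied to one Bernoulli coordinate shows that the list size and the exponent have the optimal order in $\sigma$.

Condition (2) asks that one plane curve avoid the origin. It involves only the marginal law of $W_1$, and holds for example when that marginal is Gaussian.

The main difficulty is consistency between subsets. Each of the roughly $d^t$ subsets has several plausible marginals, and combining them freely would give an exponentially long list. Our algorithm guesses the marginal on a small set $I$, and enlarges $I$ whenever the guess has two substantially different extensions. A potential function shows that a correct guess is enlarged at most $2N$ times. The final $I$ plays a role like that of the distinguishing sets in [12].

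### 3.3 Related models

Identification from two noisy copies of a variable goes back to Kotlarski [16]. RCA [12] allows unknown linear links and many views. When its assumptions hold, it gives a single answer with polynomial dependence on the size of $W$. Theorem 3.3 shows that both advantages are lost with one view.

The closest statistical work is that of Gassiat, Le Corff and Lehéricy [11]. They use zeros of entire functions to identify a signal under unknown noise, but require the noise to split into two independent blocks. Butucea and Matias [6] estimate a scale parameter of one summand under a Fourier decay condition on the other, at logarithmic rates. We assume no structure on $W$ beyond its tails.

The persistence of zeros under convolution is an old idea. It is basic to the decomposition theory of probability laws [18], and it has been used in imaging to identify blurs [7] and to separate convolution factors [17]. Moment equations that eliminate a nuisance distribution are studied in general by Bonhomme [3]. What we add is a proof that zeros suffice for all regular bounded models, together with matching bounds and the high-dimensional algorithm.

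List-decodable learning [1, 8] usually assumes that some fraction of the samples is clean. The additive model of [10] similarly assumes that the unrestricted noise vanishes with positive probability. Here every sample may be perturbed. Ising models are learnable from $O(\log d)$ clean samples [4, 15], and under independent erasures or flips [13]. Our perturbation has an unknown law and dependent coordinates.

The lower bound matches power sums of parameters. Diakonikolas, Kane and Stewart [9] used this idea for sums of Bernoulli variables. Step 3 of Algorithm 1 is the farthest-first traversal of Gonzalez [14].

## 4 Using zeros in learning applications

### 4.1 Likelihood and mixture models

Call a smooth model a *density model* if $G_\theta(z)=z$. For these models, regularity follows from the usual condition for maximum likelihood on clean data.

**Lemma 4.1.** *A density model with nonsingular Fisher information is regular. So is the family of mean-zero laws on $k$ distinct points with positive weights, parametrized by $k-1$ of the points and their weights.*

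Theorem 3.2 therefore covers minimal exponential families with bounded support and bounded statistics. It covers logistic regression with a known, bounded, full-rank design distribution, even when both covariates and labels are perturbed. It also covers the weights and centers, up to translation, of a Gaussian mixture with a common unknown covariance, since the Gaussian part can be absorbed into $W$. For logistic and Ising models, the fixed-degree gradient approximations of [12] leave a bias. The errors here tend to zero.

### 4.2 Ising models

Let $P(s)\propto\exp(\sum_{j<k}w_{jk}s_js_k+\sum_jh_js_j)$ on $\{0,1\}^d$. Assume that the graph is unknown, has degree at most $\Delta$, and that $|w_{jk}|,|h_j|\le B$.

**Corollary 4.2.** *Fix $\Delta,B,\sigma$. From $C\epsilon^{-O(\sigma^2)}\log d$ samples of $U$, in time $d^{2\Delta+1}\mathrm{poly}(n)$, one can compute $O(\sigma^2)$ candidates for each vertex. With probability at least $0.99$, each vertex has a candidate that gives its field and all its couplings within $\epsilon$. If (2) holds for every coordinate of $W$, then $C_\omega\epsilon^{-2}\log(d/\epsilon)$ samples give all parameters within $\epsilon$, with no list.*

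### 4.3 Contrastive learning with a nonlinear view

A second view removes the list, even if its link to the perturbation is unknown and nonlinear. Let
$$V=g(W)+W',$$
where $g$ is any injective Borel map and $S,W,W'$ are independent. Assume that the characteristic function of $W'$ is nonzero on a dense set, as it is for any bounded $W'$. Fix a dense sequence of frequencies $\xi_1,\xi_2,\dots$. Run Algorithm 1 on all the empirical averages of
$$e^{z\langle v_k,U\rangle+i\langle\xi_j,V\rangle},\qquad k\le K,\ j\le\ell,$$
with $\delta$ multiplied by $\sqrt\ell$.

**Corollary 4.3.** *For an identifiable density model with nonsingular Fisher information, the probes and radius can be chosen so that the following holds. For every $\theta$, every $g,W,W'$ as above, and every sufficiently large $\ell$, with probability at least $1-\gamma$ the output is nonempty and lies within $C'(\gamma n)^{-1/2}$ of $\theta$. The threshold for $\ell$ and the constant $C'$ depend on the instance.*

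No rank condition or non-Gaussianity of $W$ is needed.

## Appendix A: More facts about entire functions and polynomials

For a polynomial $q$, let $\|q\|$ be the largest modulus of a coefficient. We use three classical results.

**Fact.**

1. *(Krein; [20, Chapter 6].)* Suppose a nonzero entire function $r$ is a ratio of bounded holomorphic functions in each of the half-planes $\pm\mathrm{Re}\,z>0$. Then its exponential type is the larger of the two numbers $\limsup_{x\to\pm\infty}|x|^{-1}\log|r(x)|$.
2. *(Remez inequality; [5].)* If a real polynomial satisfies $|q|\le\eta$ on a fixed positive fraction of a fixed real cube, then $\|q\|\le C\eta$. The constant depends only on the degree, the cube and the fraction.
3. *(Malgrange's division estimate.)* If $h$ is holomorphic near the closed polydisc of radius $\zeta$ about $w$, then $\|q\|\,|h(w)|\le C\sup|qh|$, with the supremum over that polydisc. The constant depends only on $\zeta$, the dimension, $\deg q$ and a bound on $|w|$.

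To see the third, note that $\log|h(w)|$ is at most the mean of $\log|qh|-\log|q|$ over the boundary torus. By Mahler's inequality [19], the mean of $\log|q|$ is at least $\log\|q\|-C$.

**Proof of Lemma 2.1.** By Jensen's formula at radius $2eT$, the function $F$ has $k\le N$ zeros $z_1,\dots,z_k$ in $|z|<2T$. Let $F_0$ be $F$ divided by their Blaschke product for this disc. Then $F_0$ has no zeros in the disc, $|F_0|\le e^N$, and $|F_0(0)|\ge1$.

Harnack's inequality for $N-\log|F_0|$ gives $|F_0|\ge e^{-2N}$ on $|z|\le T$. There each Blaschke factor has modulus at least $|z-z_j|/(3T)$. Set $z_j=0$ for $j>k$, and use $3e^2<23$. ∎

**Lemma A.1.** *Let $a,b$ be entire and bounded by $C(1+|z|)e^{R|\mathrm{Re}\,z|}$. Suppose $a(x)>0$ and $|b(x)|\le C(1+|x|)a(x)$ for real $x$. If $r=b/a$ is entire, then it is affine.*

*Proof.* Assume $r\not\equiv0$. Multiplying $a$ and $b$ by $e^{-Rz}/(1+z)$ makes both bounded in the right half-plane. The left half-plane is symmetric. By Fact 1, $r$ has exponential type zero. Hence $(r(z)-r(0))/z$ has type zero and is bounded on the real line. By the Phragmén–Lindelöf and Liouville theorems it is constant. ∎

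## Appendix B: Details for Section 3

### B.1 Parametric components

In this subsection $C,c$ depend only on the model. We first construct the probes.

**Proof of Lemma 3.1.** Fix $\theta$ and a unit vector $u$. By regularity and symmetry of cumulants, there are $t\ge2$ and $v$ with $\|v\|_1=1$ such that $\partial_u\kappa_t(v,\dots,v)\ne0$. Put $a(z)=a_\theta(zv)$ and
$$b(z)=\partial_ua_\theta(zv)=\mathbb E_\theta\big[(\partial_uf_\theta+z\langle v,\partial_uG_\theta\rangle)\,e^{z\langle v,G_\theta\rangle}\big].$$
These functions satisfy the bounds in Lemma A.1. The $t$-th derivative of $b/a$ at zero is $\partial_u\kappa_t(v,\dots,v)$, so $b/a$ is not affine. It therefore has a pole.

Consequently there are a circle $\Gamma$ avoiding the zeros of $a$, and an integer $j\ge0$, with $\oint_\Gamma z^j(b/a)\,dz\ne0$. This condition is open in $(\theta,u)$, and it implies a pole inside $\Gamma$. By compactness, finitely many pairs $(v,\Gamma)$ serve all $(\theta,u)$. Choose $T$ so that $|z|<T$ contains these circles. ∎

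Next we show that the zeros give stable local coordinates.

**Lemma B.1.** *The box $\Theta$ is covered by finitely many open balls, called charts, each with an associated $\rho\in(T,2T)$. On a chart, the number $\nu_k$ of zeros of $a_{\theta,k}$ in $|z|<\rho$, counted with multiplicity, is constant. Their power sums $\pi_{k,j}(\theta)$ satisfy*
$$\sum_k\sum_{j=1}^{\nu_k}|\pi_{k,j}(\theta)-\pi_{k,j}(\theta')|\ge c|\theta-\theta'|$$
*for $\theta,\theta'$ in the chart.*

*Proof.* Fix $\theta_0$ and choose $\rho$ so that no $a_{\theta_0,k}$ vanishes on $|z|=\rho$. Near $\theta_0$ the counts are constant, and
$$\pi_{k,j}=\frac1{2\pi i}\oint z^j\frac{\partial_za_{\theta,k}}{a_{\theta,k}}\,dz$$
is $C^1$ in $\theta$. Integration by parts gives
$$\partial_u\pi_{k,j}=-\frac j{2\pi i}\oint z^{j-1}\frac{\partial_ua_{\theta,k}}{a_{\theta,k}}\,dz.$$

Suppose these derivatives vanish at $\theta_0$ for all $k$ and $j\le\nu_k$. The sum of the principal parts of $\partial_ua_{\theta_0,k}/a_{\theta_0,k}$ in the disc is then $O(z^{-\nu_k-1})$ at infinity. It is a rational function with denominator of degree at most $\nu_k$, so it is zero. Lemma 3.1 now gives $u=0$.

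Thus the map $\theta\mapsto(\pi_{k,j})$ has injective derivative at $\theta_0$, and the inequality holds on a small ball. Compactness finishes the proof. ∎

Write $\Psi=\Phi_W$ and $\Phi=a_\theta\Psi$, where $\theta$ is the true parameter. Define
$$D(\theta')=\max_k\ \inf_{h\text{ entire}}\ \sup_{|z|\le2T}|a_{\theta,k}\Psi_k-a_{\theta',k}h|.$$

**Lemma B.2.** *Suppose that for each $u\ne0$ some $\Psi_k\,\partial_ua_{\theta,k}/a_{\theta,k}$ has a pole in $|z|<T$. Then there is $c'>0$ with $D(\theta')\ge c'|\theta'-\theta|$ for all $\theta'$ near $\theta$.*

*Proof.* Otherwise there are $\theta_j\to\theta$ with $s_j=|\theta_j-\theta|>0$, $(\theta_j-\theta)/s_j\to u$, and $D(\theta_j)=o(s_j)$. Take $k$ and a pole for this $u$, and surround the pole by a small circle. There are entire $h_j$ with
$$a_{\theta,k}\Psi_k-a_{\theta_j,k}h_j=o(s_j)$$
uniformly on the circle. Divide by $s_ja_{\theta_j,k}$. We find that the entire functions $(\Psi_k-h_j)/s_j$ converge uniformly on the circle to $\Psi_k\,\partial_ua_{\theta,k}/a_{\theta,k}$. All negative Laurent coefficients of the limit must vanish, which is a contradiction. ∎

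**Proof of Theorem 3.2.** By (1), $\mathbb E\sum_k\|\hat\Phi_k-\Phi_k\|_\circ^2\le e^{C\sigma^2}/n$. For large $C_0$, Markov's inequality makes this sum at most $\delta^2$ with probability at least $1-\gamma$. Assume this event.

The grid point nearest to $\theta$ is kept. Indeed, its transform differs from $a_{\theta,k}$ by at most $Cn^{-1/2}$ on $|z|=3T$. By Cauchy's estimate at radius $6T$, the Taylor polynomial of $\Psi_k$ of degree $\lfloor\log_2n\rfloor$ approximates $\Psi_k$ there within $e^{C\sigma^2}/n$.

Conversely, every entire $H$ satisfies $\sup_{|z|\le2T}|H|\le2\|H\|_\circ$. Hence every kept point satisfies
$$D(\theta')\le6\delta.\tag{3}$$

*Part (a).* By (3), $|\Phi_k|\le6\delta$ at each zero of $a_{\theta',k}$ in $|z|\le2T$. Apply Lemma 2.1 to $\Phi_k$ with radius $2T$ and $N=\lceil C\sigma^2\rceil$, where $C\ge1$. Each such zero is within
$$\eta=46T(6\delta)^{1/N}\le C(\gamma n)^{-1/(2N)}$$
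of one of $N$ points that depend only on $\Phi_k$.

Label $\theta'$ by a chart containing it and, for each of its $\sum_k\nu_k$ zeros, by the index of such a nearby point. The number of labels is polynomial in $N$, hence at most $L$ for large $C_0$. If two kept points have the same label, their zeros can be paired within distance $2\eta$. By Lemma B.1 the two points are within $C\eta$.

Suppose a kept point were farther than $C\eta$ from every output point. The farthest-first rule would then give $L+1$ kept points at pairwise distances greater than $C\eta$, and two would share a label. So some output point is within $C\eta+Cn^{-1/2}$ of $\theta$. This proves (a) for $\gamma n\ge1$. The other case holds because $\Theta$ is bounded.

*Part (b).* Let $z_0$ be a zero of $\Psi_k$, and let $j\ge0$. The function $\theta\mapsto\partial_z^ja_{\theta,k}(z_0)$ is $C^1$, so its gradient vanishes almost everywhere on its zero set. Discard the countably many exceptional null sets.

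For each remaining $\theta$, the function $\partial_ua_{\theta,k}$ vanishes at $z_0$ to at least the same order as $a_{\theta,k}$. The poles supplied by Lemma 3.1 are therefore not zeros of $\Psi_k$, and Lemma B.2 applies. When $\gamma n$ is large, the point from (a) lies in the neighborhood given by that lemma. By (3) it is within $6\delta/c'$ of $\theta$. Enlarging $C'$ covers the remaining values of $\gamma n$. ∎

Finally we prove the lower bound.

**Proof of Theorem 3.3.** Restrict the model to a short coordinate segment inside $\Theta$, and write its members as $P_s$ for $|s|\le\rho$. For small $\rho$, the transform $a_s$ extends holomorphically to complex $|s|\le\rho$, with $|a_s(i\xi)|\le e^{C(1+|\xi|)}$ for real $\xi$.

Let $N=\lfloor c_1\sigma^2\rfloor\ge2$. Given $s_1,\dots,s_N\in[-\rho,\rho]$, put
$$X=S^{(1)}+\dots+S^{(N)}+\sqrt N\,Y,$$
where $S^{(j)}\sim P_{s_j}$ and $Y\sim\mathcal N(0,I)$ are independent. Let $b$ be within $C$ of $\mathbb EX$. For small $c_1$ and large $\sigma_0$, Hoeffding's lemma shows that $X-b-S^{(j)}$ is $\sigma$-sub-Gaussian. So $U=X-b$ is a valid instance with parameter $s_j$, for each $j$.

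*List size.* Take the $s_j$ equally spaced in $[-\rho,\rho]$. When $\epsilon\le c/\sigma^2$, no output point is within $\epsilon$ of two of them. Each is covered with probability at least $3/4$, so $L\ge3N/4$.

*Sample size.* Take $s_j=\tau\cos(\varphi+2\pi j/N)$ with $\tau\le\rho$. The mean of $X$ is $CN$-Lipschitz and $(2\pi/N)$-periodic in $\varphi$, so one $b$ serves every $\varphi$. Consider
$$H_\varphi(w)=\prod_{j=1}^Na_{w\cos(\varphi+2\pi j/N)}(i\xi),\qquad|w|\le\rho.$$
Its coefficient of $w^l$ is a symmetric polynomial of degree $l$ in the cosines. Their power sums of degree below $N$ do not depend on $\varphi$. Hence $H_\varphi-H_0$ vanishes to order at least $N$ at zero, and the Schwarz lemma gives
$$|H_\varphi(\tau)-H_0(\tau)|\le2(\tau/\rho)^Ne^{CN(1+|\xi|)}.$$

Multiply by $e^{-N|\xi|^2/2}$ and invert the Fourier transform. The densities $p_\varphi$ of $X$ satisfy $\|p_\varphi-p_0\|_\infty\le(C\tau)^N$. Cauchy–Schwarz with weight $(1+|x|)^{d+1}$ gives $\int\sqrt{p_\varphi+p_0}\le CN^{(d+1)/2}$. Therefore
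$$\|p_\varphi-p_0\|_1\le\|p_\varphi-p_0\|_\infty^{1/2}\int\sqrt{p_\varphi+p_0}\le(C_2\tau)^{N/2},$$
where we may take $C_2\ge1/\rho$.

Choose $\tau=(4n)^{-2/N}/C_2$. The laws of $n$ samples under $\varphi$ and under $0$ are then within $1/4$ in total variation. As $\varphi$ varies, $s_N$ ranges over $[-\tau,\tau]$. So on data with $\varphi=0$, the list covers each point of this interval with probability at least $1/2$. The list covers length at most $2L\epsilon$, which forces $\tau\le2L\epsilon$. Rearranging gives $n\ge(8C_2L\epsilon)^{-N/2}$. ∎

### B.2 High-dimensional components

Here $C,c$ depend only on $t,\beta,\sigma$. We take $\epsilon$ sufficiently small and prove the theorem with error $C\epsilon$. Rescaling $\epsilon$ then gives the stated result. Set
$$m=t(N+1)^2,\qquad\rho_0=\frac1{100m},\qquad\delta=\epsilon^{2N+1}.$$
All index sets below are subsets of $\{2,\dots,d\}$ of size at most $m$. A *law on $I$* means a $\beta$-unbiased law on the coordinates $\{1\}\cup I$.

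**Root functions.** For a law $Q$ on $I$, define
$$Q_b(x)=\sum_{s\in\{0,1\}^I}Q(b,s)x^s\quad(b=0,1),\qquad r_Q=Q_0/Q_1.$$
Setting $x_j=1$ marginalizes coordinate $j$. Let $B_I(\rho)=\{x\in\mathbb C^I:|x_j-1|\le\rho\text{ for all }j\}$.

On $B_I(\rho_0)$ each monomial $x^s$ is within $0.011$ of $1$. Hence $|Q_1|\ge\beta/2$ and $|r_Q(x)/r_Q(\mathbf 1)-1|\le0.03$. Since $r_Q(\mathbf 1)\in[\beta,1/\beta]$, the disc of radius $\beta/4$ about $r_Q(x)$ lies in
$$\mathcal Y=\{y:\beta/2\le|y|\le2/\beta,\ |\arg y|\le1\}.$$

We compare laws by the pseudometric
$$\mathrm{dist}_J(Q,Q')=\max_{x\in\{1-\rho_0,\,1,\,1+\rho_0\}^J}|r_Q(x)-r_{Q'}(x)|,$$
with all other variables set to $1$. It increases with $J$. The *cross polynomial* $Q_0Q_1'-Q_1Q_0'$, restricted to $J$, has degree at most two in each variable. By interpolation, its norm, $\mathrm{dist}_J(Q,Q')$, and $\sup_{B_J(\rho_0)}|r_Q-r_{Q'}|$ are equivalent up to constants.

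**The test.** Using principal logarithms, define
$$F_I(y,x)=\mathbb E\exp\Big((\log y+i\pi)U_1+\sum_{j\in I}U_j\log x_j\Big).$$
Let $\Psi_I$ be the same expression with $W$ in place of $U$. Independence gives
$$F_I(y,x)=(P_0(x)-yP_1(x))\,\Psi_I(y,x).\tag{4}$$
In particular $F_I(r_P(x),x)=0$. By (1), both $F_I$ and $\Psi_I$ are holomorphic near $\mathcal Y\times B_I(\rho_0)$. Their values and first derivatives, and the second moments of the integrands, are bounded there by $C$.

For each $I$, fix a $\delta$-net of the laws on $I$ and a $\delta$-net of $B_I(\rho_0)$, both of size $\mathrm{poly}(1/\delta)$. For net points $Q$ and $x$, estimate $F_I(r_Q(x),x)$ by the median of means, separately for real and imaginary parts. By a union bound, $C\delta^{-2}\log(d/(\delta\gamma))$ samples make every estimate $\delta$-accurate with probability at least $1-\gamma$. Assume this event. Estimates are computed only when needed.

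*Accept* a net law $Q$ if all its estimates have modulus at most $C_1\delta$. Let $\bar P^I$ be the net law nearest to the true marginal. For a suitable $C_1$, the derivative bounds give two properties:

- **(T1)** The law $\bar P^I$ is accepted, and $\mathrm{dist}_I(\bar P^I,P)\le C\delta$.
- **(T2)** Every accepted $Q$ has $|F_I(r_Q(x),x)|\le C\delta$ throughout $B_I(\rho_0)$.

The distance between two tables is the maximum over $J$ of $\mathrm{dist}_J$ between their entries.

> **Algorithm 2: FindTables**
>
> 1. Call Explore$(\emptyset,Q,0)$ for every accepted law $Q$ on $\emptyset$.
> 2. Among the remaining recorded tables, greedily choose a maximal family at pairwise distances greater than $10\epsilon$. If it has at most $N$ members, output it and stop.
> 3. Otherwise take $N+1$ members. For each pair choose a set $J$ witnessing their distance, and let $I$ be the union of these sets. Delete each of the $N+1$ tables for which no accepted law on $I$ is within $4\epsilon$, in $\mathrm{dist}_J$, of all its entries with $J\subseteq I$. Return to step 2.
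>
> **Explore$(I,Q,\mathrm{depth})$**
>
> - For each $J$ with $|J|\le t$, let $\mathcal E_J$ be the set of accepted laws $Q'$ on $I\cup J$ with $\mathrm{dist}_I(Q',Q)\le\epsilon^2$. If one of these sets is empty, return.
> - If every $\mathcal E_J$ has diameter at most $2\epsilon$ in $\mathrm{dist}_J$, record a table and return. Its entry at $J$ is the marginal of any member of $\mathcal E_J$.
> - Otherwise, if $\mathrm{depth}<2N$, choose one $J$ with larger diameter. Call Explore$(I\cup J,Q',\mathrm{depth}+1)$ for every $Q'\in\mathcal E_J$.

We first bound the number of different laws that can be accepted.

**Lemma B.3.**

*(i) Let $x\in B_I(\rho_0)$ be real. If $|F_I(y,x)|\le\eta$ at $N+1$ points $y\in\mathcal Y$, then two of these points are within $C\eta^{1/N}$.*

*(ii) Among any $N+1$ accepted laws on $I$, two satisfy $\mathrm{dist}_I\le C\delta^{1/N}$.*

*Proof.* Put $f(z)=\mathbb E\exp(zU_1+\sum_jU_j\log x_j)$ and $T=\log(2/\beta)+5$. Jensen's inequality gives $f(0)\ge e^{-\sigma}$. By (1), Lemma 2.1 applies to $f/f(0)$ with our $N$, provided the absolute constant $C_*$ is large. Two of the points $\log y+i\pi$ are therefore within $C\eta^{1/N}$ of the same $z_j$. This proves (i).

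By (i) and (T2), at each real $x\in B_I(\rho_0)$ some pair of the accepted laws has root functions within $C\delta^{1/N}$. One pair has this property on at least an $(N+1)^{-2}$ fraction of the real cube. Apply Fact 2 to its cross polynomial. ∎

To bound the depth of the search, define for $\rho_0/2\le\rho\le\rho_0$ the potential
$$M(I,\rho)=\sup\{|F_I(r_P(x)+\epsilon^2u,x)|:\ |u|\le\rho,\ x\in B_I(\rho)\}.$$
Apply Lemma B.3(i) at $x=\mathbf 1$ to $N+1$ equally spaced real values of $u$. Together with the bound on $F_I$, this gives
$$c\epsilon^{2N}\le M(I,\rho)\le C.\tag{5}$$
The next lemma shows that each ambiguity increases the potential. Put $\zeta=\rho_0/(4N+2)$.

**Lemma B.4.** *Let $I\subseteq I'$ and $\rho_0/2\le\rho\le\rho_0-\zeta$. Suppose an accepted law $Q$ on $I'$ satisfies $\mathrm{dist}_I(Q,P)\le2\epsilon^2$ and $\mathrm{dist}_{I'}(Q,P)\ge\epsilon$. Then*
$$M(I',\rho+\zeta)\ge(c/\epsilon)\,M(I,\rho).$$

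*Proof.* Define
$$H(u,x)=F_{I'}(r_P(x)+\epsilon^2u,x)-F_{I'}(r_Q(x),x)$$
and the polynomial
$$q(u,x)=P_1Q_1\,(r_P+\epsilon^2u-r_Q)=\epsilon^2uP_1Q_1+P_0Q_1-P_1Q_0.$$
The ratio $H/q$ is a divided difference of $F_{I'}$, divided by the nonvanishing function $P_1Q_1$. It is therefore holomorphic. The hypothesis on $I'$ gives $\|q\|\ge c\epsilon$. By Fact 3 and (T2),
$$|H/q|\le C\epsilon^{-1}\big(M(I',\rho+\zeta)+\delta\big)\qquad\text{for }|u|\le\rho,\ x\in B_{I'}(\rho).$$

Now set $x_j=1$ for $j\notin I$. The hypothesis on $I$ gives $|q|\le C\epsilon^2$ on this slice. Hence
$$M(I,\rho)\le C\epsilon\,M(I',\rho+\zeta)+C\delta.$$
By (5), $\delta\le C\epsilon M(I,\rho)$, so the last term can be absorbed on the left. ∎

**Proof of Theorem 3.4.**

*A correct table is recorded.* Follow the calls in which $Q=\bar P^I$. By (T1), $\bar P^{I\cup J}\in\mathcal E_J$ for every $J$. So these sets are nonempty, and this branch continues whenever the algorithm recurses.

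If some $\mathcal E_J$ has diameter greater than $2\epsilon$, one of its members satisfies the hypotheses of Lemma B.4 with $I'=I\cup J$. Suppose this happened at each of the depths $0,\dots,2N$. Start at radius $\rho_0/2$ and apply the lemma $2N+1$ times. By (5),
$$C\ge(c/\epsilon)^{2N+1}\,c\epsilon^{2N},$$
which is false for small $\epsilon$. The branch therefore records a table. Each entry is within $2\epsilon+C\delta\le3\epsilon$ of $P$ in $\mathrm{dist}_J$.

*Pruning.* By (T1), this table is never deleted. Each execution of step 3 deletes at least one table. Otherwise there would be $N+1$ accepted laws on $I$ at pairwise distances greater than $2\epsilon$, contrary to Lemma B.3(ii). The algorithm thus stops. By maximality, it outputs a table with $\mathrm{dist}_J(Q^J,P)\le13\epsilon$ for all $J$.

*Running time.* All index sets used have size at most $m$. The recursion has depth at most $2N$ and branching factor $\mathrm{poly}(1/\delta)$. So there are $\mathrm{poly}(1/\delta)$ calls and tables, independently of $d$. Each call and each pruning round costs $d^t\mathrm{poly}(n)$.

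*Part (a).* Write $Q=Q^J$. The polynomial $Q_0P_1-Q_1P_0$ has norm at most $C\epsilon$. Its coefficient of $x^{2s}$ is
$$Q(0,s)P(1,s)-Q(1,s)P(0,s)=P(s)Q(s)\big(P(1\mid s)-Q(1\mid s)\big).$$
Since $P(s)Q(s)\ge\beta^{2t}$, part (a) follows.

*Part (b).* On signed measures $\nu$ on $\{0,1\}^{1+|J|}$, consider the linear map $\Lambda_P\nu=P_0\nu_1-P_1\nu_0$. We claim that its kernel is spanned by $P$.

Suppose $P_0$ and $P_1$ had a nonconstant common factor, involving $x_j$ say. The polynomial $P_0+wP_1$ has degree one in each variable, so its factors involve disjoint sets of variables. Then $w$ and $x_j$ would lie in different factors, making $S_1$ and $S_j$ independent. Thus $P_0$ and $P_1$ are coprime.

It follows that $\Lambda_P\nu=0$ implies $\nu_b=hP_b$ for a common polynomial $h$. Each $P_b$ already has degree one in every $x_j$, so $h$ is constant. This proves the claim.

Let $\psi(\alpha)$ be the minimum of $\|\Lambda_P\nu\|$ over laws $P$ on $J$ satisfying the covariance bounds, and over $\nu$ with total mass zero and $\|\nu\|_1=1$. It is positive by compactness. It is also semialgebraic and nondecreasing, so $\psi(\alpha)\ge c\alpha^C$ by the polynomial growth bound for semialgebraic functions [2, Section 2.6]. Since $\|\Lambda_P(Q-P)\|\le C\epsilon$, part (b) follows.

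*Under condition (2).* By the derivative bound, $|\Psi_J(y,x)|\ge\omega/2$ for real $y\in\mathcal Y$ and for $x$ in a real cube about $\mathbf 1$ whose size depends only on $\omega,t,\beta,\sigma$. By (4) and (T2), every accepted law $Q$ on $J$ has $|r_Q-r_P|\le C\delta/\omega$ on this cube. Fact 2 gives $\mathrm{dist}_J(Q,P)\le C_\omega\delta$.

Properties (T1) and (T2) hold for any choice of $\delta$. So we may instead run the test with $\delta=\epsilon/C_\omega$ and output any accepted law for each $J$. Parts (a) and (b) follow as before. ∎

## Appendix C: Details for Section 4

**Proof of Lemma 4.1.** If regularity fails in direction $u$, then $\partial_ua_\theta(\lambda)=\langle b,\lambda\rangle a_\theta(\lambda)$ for some $b\in\mathbb R^d$.

In a density model, $\partial_ua_\theta/a_\theta$ is the mean of the bounded score $\partial_uf_\theta$ under an exponential tilt. It is bounded for real $\lambda$, so $b=0$. By uniqueness of Laplace transforms the score vanishes almost surely. Nonsingularity of the Fisher information gives $u=0$.

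For the atomic family, $b$ is the derivative of the mean, so again $b=0$. If $\mu_1,\dots,\mu_k$ are the distinct atoms, the functions $e^{\langle\lambda,\mu_j\rangle}$ and $\lambda_le^{\langle\lambda,\mu_j\rangle}$ are linearly independent. Hence all weights and atoms have derivative zero, and $u=0$. ∎

**Proof of Corollary 4.2.** The model is $\beta$-unbiased with $\beta=(1+e^{(\Delta+1)B})^{-1}$, and all its single-site conditional probabilities lie in $[\beta,1-\beta]$. Apply Theorem 3.4 at each anchor, with $t=2\Delta$ and $\gamma=0.01/d$. The correct table gives every conditional log-odds within $\epsilon'=C\epsilon$.

Apply to each table a neighborhood test in the style of [4]. Look for a set $A$ with $|A|\le\Delta$ such that, for all $A'$ with $|A'|\le\Delta$, the tabulated log-odds given $S_{A\cup A'}$ and given $S_A$ differ by at most $2\epsilon'$. For the correct table, the true neighborhood passes.

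For any passing $A$, take $A'$ to be the true neighborhood. The tabulated log-odds given $s_A$ is then within $3\epsilon'$ of $h_1+\sum_kw_{1k}s_k$ for all $s$. Evaluating at zero and at the unit vectors gives the field and all couplings within $6\epsilon'$. Rescale $\epsilon$ to finish. ∎

**Proof of Corollary 4.3.** We first enlarge the probes and the radius so that, whenever $\theta\ne\theta'$, some $a_{\theta,k}/a_{\theta',k}$ has a pole in $|z|<T$.

Pairs that are sufficiently close share a chart. By Lemma B.1, on some probe their zero multisets have equal size and differ, which gives a pole within twice the original radius. For any other pair, the ratio is bounded on the real points of every line. If it were entire on every line, Lemma A.1 would make it identically $1$, contrary to identifiability. The compactness argument of Lemma 3.1 supplies finitely many further probes for these pairs.

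The functions being estimated are $a_{\theta,k}\Psi_{k,j}$, where
$$\Psi_{k,j}(z)=\mathbb E\,e^{z\langle v_k,W\rangle+i\langle\xi_j,V\rangle}.$$
Suppose they all vanish at some $z$, for a fixed $k$. Continuity and the assumption on $W'$ give $\mathbb E\,e^{z\langle v_k,W\rangle+i\langle\xi,g(W)\rangle}=0$ for every $\xi$. Hence $\mathbb E[e^{z\langle v_k,W\rangle}\mid g(W)]=0$. This is impossible, since $g(W)$ determines $W$. By compactness, for large $\ell$ and each $k$, the functions $\Psi_{k,1},\dots,\Psi_{k,\ell}$ have no common zero in $|z|\le T$.

Define $D$ with the maximum taken over pairs $(k,j)$. Every pole found above or in Lemma 3.1 survives multiplication by some $\Psi_{k,j}$. The proof of Lemma B.2 thus gives $D(\theta')\ge c'|\theta'-\theta|$ near $\theta$.

Away from $\theta$, the function $D$ is bounded below. Otherwise $D\to0$ along a sequence converging to some $\theta'\ne\theta$. Then $a_{\theta,k}\Psi_{k,j}/a_{\theta',k}$ would be a uniform limit of entire functions on a small circle around one of its poles.

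So $D(\theta')\ge c''|\theta'-\theta|$ on all of $\Theta$. As in the proof of Theorem 3.2, with probability at least $1-\gamma$ the nearest grid point is kept and every kept point satisfies (3). Every output point is therefore within $6\delta/c''$ of $\theta$. ∎
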